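# One energy inequality for drift-diffusion on metric graphs: existence, uniqueness and bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the well-posedness theorem of Blechschmidt, Riemer, Winkler, Stoll and Pietschmann for nonlinear drift-diffusion on a metric graph with inflow and outflow. Their proof uses entropy variables, a regularized time discretization, Schauder's theorem and compactness. We use a single energy inequality for the linear diffusion problem, truncated at a level $\delta$. With $\delta=\infty$ it produces a contraction on the whole time interval, and with $\delta\to0$ it gives both uniqueness and the bounds $0\le\rho\le1$. This settles every locally Lipschitz nonlinearity, including $f(\rho)=\rho(1-\rho)$. An appendix covers nonlinearities that are merely continuous.

## 1. Introduction

Vehicles on roads and cargo on the filaments of a cell move along networks of one-dimensional tracks with limited capacity. A common model places a drift-diffusion equation on each edge of a metric graph and switches the drift off at the maximal density. Blechschmidt et al. (2025) build operator-learning methods for this model. Their Theorem 2.2 states that it has a unique weak solution, and this is the theorem we prove again.

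Their proof is written out for $f(\rho)=\rho(1-\rho)$ and adapts the entropy method of Gomes et al. (2019) and Burger et al. (2020). It changes variables, discretizes time, regularizes, and solves each step by the Lax–Milgram and Schauder theorems. Entropy and time-derivative estimates then permit a compactness argument. Uniqueness is asserted, but no argument for it is given. An earlier version of the theorem (Blechschmidt et al., 2022) refers to Burger et al. (2020) and to Egger & Schöbel-Kröhn (2020), who construct local solutions of a chemotaxis system on networks and continue them by a priori estimates.

Viscous conservation laws at a single junction were studied by Coclite & Garavello (2010) and Cazacu et al. (2019). The latter work is the closest to ours in method. On a star graph it obtains existence by Picard iteration, uniqueness by Gronwall's lemma, and further properties by separate test-function arguments.

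We also freeze the drift and iterate, but we need only one estimate for all parts of the theorem. Its ingredients are classical. Truncated test functions go back to Stampacchia (1965). Sending the truncation level to zero is a known route to uniqueness (Artola, 1986; Boccardo et al., 1992), and the exponentially weighted norm is due to Bielecki (1956).

The paper contributes the following.

- For locally Lipschitz $f$, existence, uniqueness and the bounds all follow from Lemma 3.1. The nonlinear problem requires no entropy, discretization, compactness, interpolation inequality, Gronwall lemma or continuation in time.
- Uniqueness is proved in the whole energy space, with no boundedness assumption on solutions and no growth condition on $f$.
- The original statement names no regularity class for $f$. We therefore also treat all continuous $f$ (Appendix A) and show that continuity cannot be dropped (Appendix B). Neither appendix is needed for $f(\rho)=\rho(1-\rho)$.

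## 2. The drift-diffusion model on a metric graph

Let $\Gamma$ be a finite directed graph with vertices $\mathcal V$ and edges $\mathcal E$, each edge $e$ being an interval $[0,\ell_e]$. We write $\int_\Gamma=\sum_e\int_0^{\ell_e}$ and $|\Gamma|=\sum_e\ell_e$. A vertex is *interior* if it has both incoming and outgoing edges. The other vertices are *exterior* and form the set $\mathcal V_{\mathcal D}$.

Fix $T,\varepsilon>0$ and let $\nu$ be the function equal to a constant $\nu_e$ on each edge $e$. On the edges, the density solves
$$
\partial_t\rho+\partial_xJ=0,\qquad J=-\varepsilon\,\partial_x\rho+\nu f(\rho).\tag{1}
$$
It is continuous at the vertices. The net flux from the edges into a vertex $v$ is zero if $v$ is interior, and equals
$$
-\alpha_v(t)\,(1-\rho(t,v))+\beta_v(t)\,\rho(t,v)\tag{2}
$$
if $v\in\mathcal V_{\mathcal D}$. The rates $\alpha_v$ and $\beta_v$ are called $u_v^{\rm inflow}$ and $u_v^{\rm outflow}$ by Blechschmidt et al. (2025).

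**Remark 2.1.** Throughout, $f:\mathbb R\to\mathbb R$ is continuous and $f(0)=f(1)=0$. No sign condition is imposed. A function given only on $\mathbb R_+$ is extended by zero.

Let $H^1(\Gamma)$ consist of the edgewise $H^1$ functions that are continuous at the vertices (see also Appendix B.2). We write $\|\cdot\|$ for the norm of $L^2(\Gamma)$ and $\langle\cdot,\cdot\rangle$ for the pairing of $H^1(\Gamma)^*$ with $H^1(\Gamma)$. The energy space is
$$
W=L^2(0,T;H^1(\Gamma))\cap H^1(0,T;H^1(\Gamma)^*).
$$

**Theorem 2.2.** *Suppose that $u^{\rm init}\in L^2(\Gamma)$ takes values in $[0,1]$, that $\alpha_v,\beta_v\in L^\infty(0,T)$ are nonnegative, and that all $\nu_e\ge0$. Then exactly one $\rho\in W$ satisfies $\rho(0)=u^{\rm init}$ and*
$$
\langle\partial_t\rho,\varphi\rangle+\int_\Gamma\big(\varepsilon\,\partial_x\rho-\nu f(\rho)\big)\partial_x\varphi\,dx+\sum_{v\in\mathcal V_{\mathcal D}}\big(-\alpha_v(1-\rho(v))+\beta_v\rho(v)\big)\varphi(v)=0\tag{3}
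$$
*for every $\varphi\in H^1(\Gamma)$ and almost every $t\in(0,T)$. This weak solution obeys $0\le\rho\le1$.*

Functions in $H^1(\Gamma)$ are bounded, so (3) makes sense whatever the growth of $f$. By separability, the exceptional set of times can be chosen independently of $\varphi$. Test functions may therefore depend on $t$.

## 3. Proof of Theorem 2.2 for locally Lipschitz $f$

We use the Sobolev chain rule for piecewise $C^1$ Lipschitz functions and two textbook facts from the linear theory (Dautray & Lions, 1992, Ch. XVIII; for the second, also Brezis, 2010, Theorem 10.9).

- **(F1)** $W$ embeds continuously in $C([0,T];L^2(\Gamma))$, and $C^1([0,T];H^1(\Gamma))$ is dense in $W$.
- **(F2)** (Lions' theorem.) Let $a(t;\cdot,\cdot)$ be uniformly bounded bilinear forms on $H^1(\Gamma)$, measurable in $t$, with $a(t;\varphi,\varphi)\ge c\|\varphi\|_{H^1}^2-C\|\varphi\|^2$ for some $c>0$. Given $b\in L^2(0,T;H^1(\Gamma)^*)$ and an initial value in $L^2(\Gamma)$, the equation $\partial_t\rho+a(t;\rho,\cdot)=b$ has exactly one solution in $W$. It depends continuously on these data.

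The vertex terms in (3) are affine in $\rho$. We join their linear part to the diffusion and set
$$
a(t;\rho,\varphi)=\varepsilon\int_\Gamma\partial_x\rho\,\partial_x\varphi\,dx+\sum_{v\in\mathcal V_{\mathcal D}}(\alpha_v+\beta_v)\,\rho(v)\,\varphi(v).
$$
Point evaluation is bounded on $H^1(\Gamma)$ and $\alpha_v+\beta_v\ge0$, so (F2) applies with $c=C=\varepsilon$. Equation (3) becomes
$$
\langle\partial_t\rho,\varphi\rangle+a(t;\rho,\varphi)=\int_\Gamma\nu f(\rho)\,\partial_x\varphi\,dx+\sum_{v\in\mathcal V_{\mathcal D}}\alpha_v\varphi(v).\tag{4}
$$

For $0<\delta\le\infty$ let $\eta_\delta(r)=\int_0^r\min(s^+,\delta)\,ds$. Then
$$
\eta_\infty(r)=\tfrac12(r^+)^2,\qquad 0\le r^+-\eta_\delta(r)/\delta\le\delta/2\quad(\delta<\infty).
$$

**Lemma 3.1 (Truncated energy inequality).** *Let $z\in W$ with $z(0)\le0$, and let $F$ be measurable on $(0,T)\times\Gamma$. Suppose that, for almost every $t$, we have $F(t)\in L^2(\Gamma)$ and*
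$$
\langle\partial_tz,\varphi\rangle+a(t;z,\varphi)-\int_\Gamma F\,\partial_x\varphi\,dx\le0\qquad\text{for all }0\le\varphi\in H^1(\Gamma).\tag{5}
$$
*Then, for all $t\in[0,T]$ and $0<\delta\le\infty$,*
$$
\int_\Gamma\eta_\delta(z(t))\,dx\le\frac1{4\varepsilon}\int_0^t\!\int_{\{0<z<\delta\}}F^2\,dx\,ds.\tag{6}
$$

*Proof.* Take $\varphi=\eta_\delta'(z)=\min(z^+,\delta)$. This function is nonnegative and continuous at the vertices, and its derivative is $\mathbf 1_{\{0<z<\delta\}}\partial_xz$. The vertex terms of $a(t;z,\varphi)$ are nonnegative because $z\varphi\ge0$. Hence
$$
\langle\partial_tz,\eta_\delta'(z)\rangle\le\int_{\{0<z<\delta\}}(F-\varepsilon\,\partial_xz)\,\partial_xz\,dx\le\frac1{4\varepsilon}\int_{\{0<z<\delta\}}F^2\,dx.\tag{7}
$$
Since $\eta_\delta(z(0))=0$, the claim follows from the identity
$$
\int_0^t\langle\partial_tz,\eta_\delta'(z)\rangle\,ds=\Big[\int_\Gamma\eta_\delta(z)\,dx\Big]_0^t,\qquad z\in W.\tag{8}
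$$
For $z\in C^1([0,T];H^1(\Gamma))$ this is the ordinary chain rule. In general, take such functions $z_n\to z$ in $W$. The sequence $\eta_\delta'(z_n)$ is bounded in $L^2(0,T;H^1(\Gamma))$ and tends to $\eta_\delta'(z)$ in $L^2(0,T;L^2(\Gamma))$, hence weakly in the former space. As $\partial_tz_n$ converges strongly, the left side of (8) passes to the limit. The right side does so by (F1). ∎

We first let $\delta$ tend to zero.

**Proposition 3.2.** *If $f$ is locally Lipschitz, every weak solution takes values in $[0,1]$, and there is at most one.*

*Proof.* Let $\rho,\tilde\rho$ be weak solutions, and let $(u,w)$ be one of the pairs
$$
(0,\rho),\qquad(\rho,1),\qquad(\rho,\tilde\rho).
$$
Put $z=u-w$ and $F=\nu(f(u)-f(w))$, so that $z(0)\le0$. By (4) and $f(0)=f(1)=0$, the left side of (5) equals $-\sum_v\alpha_v\varphi(v)$, $-\sum_v\beta_v\varphi(v)$ and $0$, respectively. Thus Lemma 3.1 applies to each pair.

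Suppose that one of $u,w$ takes values in $[0,1]$, and let $\delta\le1$. On $\{0<z<\delta\}$ both then lie in $[-1,2]$. There $|F|\le L\delta$, where $L$ is a common Lipschitz constant of the functions $\nu_ef$ on $[-1,2]$. Dividing (6) by $\delta$ gives
$$
\int_\Gamma z(t)^+\,dx\le\Big(\frac12+\frac{L^2T}{4\varepsilon}\Big)|\Gamma|\,\delta .
$$
Letting $\delta\to0$ yields $u\le w$.

The first two pairs give $0\le\rho\le1$. The argument now applies to the third pair and gives $\rho\le\tilde\rho$. Equality follows by symmetry. ∎

The choice $\delta=\infty$ supplies a solution.

*Proof of Theorem 2.2 for locally Lipschitz $f$.* Only existence remains. The function $f\mathbf 1_{[0,1]}$ is globally Lipschitz. By Proposition 3.2, a weak solution for this nonlinearity takes values in $[0,1]$, so it is also a weak solution for $f$. We may therefore assume that all $\nu_ef$ have a global Lipschitz constant $L>0$.

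Let $\lambda=L^2/\varepsilon$ and give $X=C([0,T];L^2(\Gamma))$ the complete norm $\|\sigma\|_X=\max_te^{-\lambda t}\|\sigma(t)\|$. For $\sigma\in X$, replace $f(\rho)$ by $f(\sigma)$ in (4). By (F2), this linear problem has a unique solution $S\sigma\in W\subset X$ with initial value $u^{\rm init}$.

Apply Lemma 3.1 with $\delta=\infty$ to $z=\pm(S\sigma-S\tilde\sigma)$ and $F=\pm\nu(f(\sigma)-f(\tilde\sigma))$. The sum of the two inequalities gives
$$
\|S\sigma(t)-S\tilde\sigma(t)\|^2\le\frac{L^2}{2\varepsilon}\int_0^t\|\sigma-\tilde\sigma\|^2\,ds\le\frac14\,e^{2\lambda t}\,\|\sigma-\tilde\sigma\|_X^2 .
$$
So $S$ is a contraction of $X$ with constant $1/2$. Its fixed point lies in $W$ and is a weak solution. ∎

## 4. Conclusion

Inflow and outflow both add a nonnegative term to the diffusion form, and truncation respects continuity at the vertices. These two facts give inequality (6) on every finite metric graph, with a constant that depends only on $\varepsilon$. For locally Lipschitz $f$, the two extreme choices of the truncation level yield the whole theorem.

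## A. Proof of Theorem 2.2 for continuous $f$

Inside the edges we double the space variable, following Kruzhkov (1970) and Carrillo (1999). We then pass from an interior inequality to a global one by cutoffs, a strategy discussed for Euclidean domains by Andreianov & Igbida (2012). Near the vertices, the estimate behind Lemma 3.1 will suffice.

For $0<\delta\le1$ set $\theta_\delta=\eta_\delta/\delta$, and put $\theta_0(r)=r^+$ and $\theta_0'=\mathbf 1_{(0,\infty)}$. The modulus
$$
\omega(\delta)=\max_e\nu_e\cdot\max\{|f(p)-f(q)|:\ p,q\in[-1,2],\ |p-q|\le\delta\}
$$
tends to zero with $\delta$. On an edge $e$ define
$$
g(p,q)=\frac{\nu_e}{\delta}\,(f(p)-f(q))\,\mathbf 1_{\{0<p-q<\delta\}},
$$
$$
P(p,q)=\int_q^pg(r,q)\,dr,\qquad Q(p,q)=\int_q^pg(p,r)\,dr .
$$
Then
$$
\partial_pP=g,\qquad\partial_qQ=-g,\qquad|P|\le\omega(\delta)\ \text{ if }q\in[0,1],\qquad|Q|\le\omega(\delta)\ \text{ if }p\in[0,1].\tag{9}
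$$

**Lemma A.1.** *Every weak solution takes values in $[0,1]$.*

*Proof.* As in Proposition 3.2, $z=\rho-1$ satisfies (5). The first inequality in (7), divided by $\delta$, gives
$$
\langle\partial_tz,\theta_\delta'(z)\rangle\le\int_\Gamma g(\rho,1)\,\partial_x\rho\,dx=\sum_e\big[P(\rho,1)\big]_{x=0}^{x=\ell_e}\le2|\mathcal E|\,\omega(\delta).
$$
Integrating by (8) and letting $\delta\to0$ yields $\rho\le1$. The same computation with $z=-\rho$ and $Q(0,\rho)$ yields $\rho\ge0$. ∎

Now let $u,w$ be weak solutions, put $z=u-w$ and $F=\nu(f(u)-f(w))$, and fix $t\in[0,T]$. Let $\chi\ge0$ be smooth on the edges and constant near each vertex. For $0\le\delta\le1$ define
$$
I_\delta(\chi)=\Big[\int_\Gamma\theta_\delta(z)\chi\,dx\Big]_0^t-\int_0^t\!\int_\Gamma\big(\varepsilon\,\theta_\delta(z)\chi''+\theta_\delta'(z)F\chi'\big)\,dx\,ds .
$$
This expression is linear in $\chi$, and $I_0(1)=\int_\Gamma z(t)^+dx$.

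Identity (8) holds with the weight $\chi$ inserted on both sides, by the same proof. For $\delta>0$, test the equation for $z$ with $\theta_\delta'(z)\chi$, drop the nonnegative vertex terms, and integrate $\varepsilon\,\partial_x[\theta_\delta(z)]\,\chi'$ by parts. This gives
$$
I_\delta(\chi)\le\frac1\delta\int_0^t\!\int_{\{0<z<\delta\}}(F-\varepsilon\,\partial_xz)\,\partial_xz\;\chi\,dx\,ds.\tag{10}
$$
Since $|\theta_\delta-\theta_0|\le\delta/2$ and $|\theta_\delta'-\theta_0'|\le\mathbf 1_{(0,\delta)}$, we also have
$$
|I_\delta(\chi)-I_0(\chi)|\le\delta\|\chi\|_{L^1}+\varepsilon T\delta\|\chi''\|_{L^1}+T\omega(\delta)\|\chi'\|_{L^1}.\tag{11}
$$

**Lemma A.2.** *If $\psi\ge0$ is smooth and vanishes near all vertices, then $I_0(\psi)\le0$.*

*Proof.* By linearity we may assume that $\psi\in C_c^\infty(0,\ell_e)$ for one edge $e$. For small $|\xi|$, let $I_\delta^\xi(\psi)$ denote $I_\delta(\psi)$ with $w(s,x)$ replaced by $w(s,x+\xi)$. The coefficients are constant on $e$, so this translate solves (1) weakly near $\operatorname{supp}\psi$. After a smooth cutoff away from $\operatorname{supp}\psi$, it belongs to $W$. Hence (10) and (11) hold for $I^\xi_\delta(\psi)$ as well.

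Let $k\ge0$ be a mollifier with support so small that $K(x,y)=\psi(x)k(y-x)$ is compactly supported in $(0,\ell_e)^2$. In (10), discard the term $-\varepsilon(\partial_xz)^2$, integrate against $k(\xi)$ and substitute $y=x+\xi$. With $g,P,Q$ evaluated at $(u(s,x),w(s,y))$, the relations (9) give
$$
\begin{aligned}
\int I_\delta^\xi(\psi)\,k(\xi)\,d\xi&\le\int_0^t\!\iint g\,(\partial_xu-\partial_yw)\,K\,dx\,dy\,ds\\
&=-\int_0^t\!\iint(P\,\partial_xK+Q\,\partial_yK)\,dx\,dy\,ds\\
&\le T\omega(\delta)\big(\|\partial_xK\|_{L^1}+\|\partial_yK\|_{L^1}\big).
\end{aligned}
$$
Letting $\delta\to0$ and using (11), we obtain $\int I_0^\xi(\psi)k(\xi)\,d\xi\le0$.

The functions $(p-q)^+$ and $\mathbf 1_{\{p>q\}}(f(p)-f(q))$ are continuous on $[0,1]^2$, and translation is continuous in $L^2$. Thus $I_0^\xi(\psi)$ is continuous in $\xi$. Concentrating $k$ at zero proves the claim. ∎

**Proposition A.3.** *There is at most one weak solution.*

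*Proof.* For small $h>0$, choose a smooth cutoff $0\le\chi\le1$ that equals $1$ near the vertices and vanishes at distance greater than $h$ from them. Rescaling a fixed profile gives
$$
\|\chi\|_{L^1}\le Ch,\qquad\|\chi'\|_{L^1}\le C,\qquad\|\chi''\|_{L^1}\le C/h .
$$
Completing the square in (10), as in (7), yields $I_\delta(\chi)\le C\omega(\delta)^2h/\delta$. Lemma A.2 gives $I_0(1-\chi)\le0$. Together with (11),
$$
\int_\Gamma z(t)^+dx=I_0(1)\le I_0(\chi)\le C\Big(\omega(\delta)^2\,\frac h\delta+\delta h+\frac\delta h+\omega(\delta)\Big),
$$
where $C$ is independent of $\delta$ and $h$. Take $h=M\delta$, let $\delta\to0$, and then let $M\to\infty$. We find $u\le w$, and $u=w$ by symmetry. ∎

*Proof of Theorem 2.2.* Only existence remains. Choose Lipschitz functions $f_n$ that vanish at $0$ and $1$ and converge to $f$ uniformly on $[0,1]$. Section 3 provides solutions $\rho_n$ with values in $[0,1]$. The drifts $\nu f_n(\rho_n)$ are uniformly bounded, so $(\rho_n)$ is bounded in $W$ by (F2).

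Because $H^1(\Gamma)$ embeds compactly in $L^2(\Gamma)$, the Aubin–Lions lemma (Simon, 1986) shows that $W$ embeds compactly in $L^2((0,T)\times\Gamma)$. A subsequence therefore converges almost everywhere to some $\rho$ with values in $[0,1]$, and along it $f_n(\rho_n)\to f(\rho)$ in $L^2$. By (F2), this subsequence converges in $W$ to the solution of the linear problem with drift $\nu f(\rho)$ and initial value $u^{\rm init}$. That limit must be $\rho$, so $\rho$ is a weak solution. ∎

## B. Comments

### B.1. Continuity of $f$ cannot be dropped

Take the single edge $[0,1]$ with $\nu=1$, $\alpha_v=\beta_v=0$, $u^{\rm init}=1/2$ and $f=\mathbf 1_{\{1/2\}}$. Suppose that $\rho$ is a weak solution. Since $\partial_x\rho=0$ almost everywhere on $\{\rho=1/2\}$, the drift term vanishes when we test with $\rho-1/2$. Hence $\|\rho(t)-1/2\|$ is nonincreasing and $\rho\equiv1/2$. Equation (3) then says that $\varphi(1)=\varphi(0)$ for every $\varphi\in H^1(0,1)$, which is false.

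### B.2. Exterior vertices with several edges

Blechschmidt et al. (2025) impose continuity explicitly only at interior vertices. Their weak formulation uses a single value $\rho(v)$ at each exterior vertex, so we have imposed continuity there too. Allowing a separate value on each incident edge amounts to splitting that vertex into vertices of degree one. Theorem 2.2 applies to the resulting graph as well.
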